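# Robust Process Flexibility with Plant–Product Specific Margins Can Require Nearly Quadratically Many Arcs

Claude

*Autonomous unpublished manuscript*

*Problem definition:* Sparse flexibility designs perform almost as well as full flexibility when every unit sold is worth the same. We ask whether this remains true for worst-case profit when the margin depends on both the product and the plant that makes it. *Academic/practical relevance:* Such margins arise from shipping costs, tariffs and differences in efficiency. Their robust analysis was left open by Wang, Wang and Zhang (2020). *Methodology:* We combine high-dimensional isoperimetry with submodular duality. *Results and Managerial Implications:* The answer is negative. There are systems with $n$ products, identical plants and margins in $\{0,1\}$ in which any constant fraction of the worst-case profit of full flexibility requires $n^{2-o(1)}$ arcs. The uncertainty set is a symmetric budget set with peak-to-mean ratio $n^{o(1)}$. We then identify what sparse designs can always deliver. For any margins, capacities and compact uncertainty set, a near-linear number of arcs guarantees a $1-\epsilon$ fraction of the *perfect-correlation value*. This is the lowest expected profit of full flexibility when a distribution on the set is made perfectly correlated without changing its marginals. The benchmark cannot be improved in general, even if each demand varies only within a constant factor $\lambda$. Over all such systems, the best ratio to full flexibility that linearly many arcs can approach is exactly $2/(1+\sqrt\lambda)$. Limited flexibility thus keeps the option of favoring profitable products, but it may lose the benefit of risk pooling.

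*Key words:* Process flexibility; Robust optimization; Heterogeneous margins; Sparse designs.

---

## 1. Introduction

A manufacturer must decide which plants can build which products long before it sees demand. Each such capability is expensive, so the firm wants to install few of them. Jordan and Graves (1995) observed that a few well-placed capabilities deliver most of the benefit of all of them. Later theory has confirmed this repeatedly. With identical plants and bounded demands, a bounded number of arcs per node achieves nearly the sales of full flexibility, even when an adversary chooses the demand (Chou et al. 2011, Li et al. 2026).

Firms, however, care about profit. Van Mieghem (1998) showed that unequal margins give flexibility two distinct sources of value. One is *risk pooling*: capacity left idle by one product can serve another. The other is a *margin option*: scarce capacity can be moved to the more profitable products. The second persists even when all demands rise and fall together. Wang et al. (2020) brought margins into the worst-case analysis of flexibility designs. Their margins depend on the product alone, and their Dual Margin Group Index is NP-hard to compute. They asked for an approach that handles plant–product specific margins, and for methods that scale to large systems.

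This paper studies the question behind those requests. With arbitrary margins, does some sparse design still protect the worst-case profit of full flexibility? If not, how much can it protect? We summarize the answers next and discuss earlier work in Section 1.2.

### 1.1. Main Results and Contributions

In Section 3, we show that the principle of limited flexibility can fail almost completely. We construct systems with $n$ products, $m=n^{1-o(1)}$ unit-capacity plants and margins in $\{0,1\}$. Each demand lies in $[0,1]$, and total demand equals total capacity. Full flexibility earns $(1-o(1))m$ on *every* such demand vector. Yet every design with at most $n^{2-25/\log\log n}$ arcs has worst-case profit $o(m)$ (Theorem 1 and Corollary 1). The exponent 2 is optimal, since there are at most $n^2$ arcs. The cause is the interaction between plants and products. If each margin is a product price minus a plant cost, then $O(\epsilon^{-2}n\log^2 n)$ arcs are $(1-\epsilon)$-optimal in the same setting (Proposition 1).

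In Section 4, we introduce the perfect-correlation value $V(U)$ of an uncertainty set $U$. It retains the margin option and removes risk pooling. For every system and every compact $U$, we show that
$$O\big(\epsilon^{-1}(m+n)\log((m+n)/\epsilon)\big)$$
arcs guarantee a worst-case profit of $(1-\epsilon)V(U)$. If the error is measured against the profit at peak demand, $O((m+n)/\epsilon)$ arcs suffice (Theorem 2). The design is computable in polynomial time for the part-wise symmetric sets of Wang et al. (2020), when these are given by finite lists of demand profiles.

In Section 5, we show that no better general guarantee exists. Any system can be replicated over $N$ sites, for suitable large $N$, so that full flexibility pools demand almost perfectly, while designs with $N^{1+c/\log\log N}$ arcs earn at most $V(U)$ plus an arbitrarily small amount per site (Theorem 3). This holds with bounded demand variability, and it yields the sharp ratio $2/(1+\sqrt\lambda)$ (Corollary 2).

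### 1.2. Literature Review

With identical margins, sparse designs are well understood. Chou et al. (2011) obtain worst-case guarantees from graph expanders, and Simchi-Levi and Wei (2015) compare designs under symmetric uncertainty sets. Chen et al. (2015, 2019) find the optimal order of the degree under independent demands. Li et al. (2026) find the sharp constant for balanced systems and allow correlated bounded demands.

Less is known for pair-specific margins. Chou et al. (2010a) show that costly secondary arcs weaken chaining. Mak and Shen (2009) and Feng et al. (2017) give stochastic programming methods. The sampling argument of Chou et al. (2010b) allows general objectives, but assumes that optimal flows stay within a bounded multiple of their means. Under independent randomness, recent results on matching are positive. Ahmadian et al. (2026) show that $O(\epsilon^{-2})$ edges per request nearly preserve the expected matching size in any compatibility graph. Derakhshan et al. (2026) treat weighted graphs with independently realized edges. Our results show that the worst case behaves very differently.

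The closest lower bounds come from graphs with many large induced matchings. Using the construction of Fischer et al. (2002), Goel et al. (2012) show that preserving matchings between all pairs of vertex subsets can require $n^{1+\Omega(1/\log\log n)}$ edges. Alon et al. (2012) decompose nearly complete graphs into induced matchings of size $n^{1-o(1)}$. Such graphs supply a list of scenarios on which sparse subgraphs fail. They can therefore be adapted to bound regret, or to uncertainty sets tailored to the graph. Worst-case profit over a symmetric set demands more, because the full graph must perform well in every other scenario too. Establishing this at nearly quadratic density is the main step in Theorem 1.

We borrow several ideas. The parallelogram argument is as in Alon et al. (2012), and the use of concentration in distance graphs goes back to Bollobás and Erdős (1976). We pass from volumes to finite samples by the fingerprint method of Kleitman and Winston (1982). Lemma 1 is classical (see Shapley 1962). Lemma 4 applies the greedy construction of Edmonds (1970), whose link to perfect correlation is developed by Bach (2019). Splitting nodes into price levels is related to the graph unfolding of Kao et al. (2001).

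## 2. Model

There are $n$ products and $m$ plants. Plant $j$ has capacity $C_j>0$ and earns a margin $p_{ij}\ge0$ on each unit of product $i$. A *design* is a set $\mathcal A$ of arcs $(i,j)$, and *full flexibility* $\mathcal F$ contains all $mn$ arcs. Under demand $d\in\mathbb R^n_+$, the design earns
$$g(\mathcal A,d)=\max\Big\{\sum_{(i,j)\in\mathcal A}p_{ij}x_{ij}:\ \sum_j x_{ij}\le d_i,\ \sum_i x_{ij}\le C_j,\ x\ge0\Big\}.\tag{1}$$
By linear programming duality,
$$g(\mathcal A,d)=\min\big\{d\cdot y+C\cdot z:\ y_i+z_j\ge p_{ij}\ \ \forall (i,j)\in\mathcal A,\ \ y,z\ge0\big\}.\tag{2}$$
The function $g(\mathcal A,\cdot)$ is continuous, concave and nondecreasing.

### 2.1. Notation

Logarithms are natural, $a^+=\max\{a,0\}$, and $0<\epsilon<1$. The symbols $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. We write $B(w,r)$ for the closed Euclidean ball with center $w$ and radius $r$, and $B(r)=B(0,r)$. Volume in $\mathbb R^D$ is normalized so that $\operatorname{vol}B(r)=r^D$.

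### 2.2. Worst-Case Profit and Uncertainty Sets

For a nonempty compact set $U\subset\mathbb R^n_+$, the *worst-case profit* is
$$R(\mathcal A,U)=\min_{d\in U}g(\mathcal A,d).$$
By concavity, it is unchanged if $U$ is replaced by its convex hull.

Suppose the products are partitioned into categories, and each category has a finite list of perturbation profiles. A *listed part-wise symmetric set* consists of all vectors $\mu+e$, where $\mu$ is a fixed nominal demand and, in each category, $e$ is a permutation of a listed profile. These are the finite members of the class studied by Wang et al. (2020). For example, the *budget set*
$$U_{n,k}=\Big\{d\in[0,1]^n:\ \sum_i d_i=k\Big\},\qquad k\in\{1,\dots,n\},$$
is the convex hull of such a set with one category and one profile.

### 2.3. Two Preliminary Results

**Lemma 1.** *Fix a design $\mathcal A$.*

*(a) The function $g(\mathcal A,\cdot)$ is submodular: $g(\mathcal A,d\wedge d')+g(\mathcal A,d\vee d')\le g(\mathcal A,d)+g(\mathcal A,d')$.*

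*(b) If $d\le d'$ and $(y',z')$ is optimal for (2) at $d'$, then some optimal solution $(y,z)$ at $d$ has $z\le z'$.*

The next result is our point of comparison. It extends the usual expander argument to margins that vary on both sides of the network but do not interact. All proofs are in Appendix A.

**Proposition 1.** *Suppose $2\le m\le n$, all capacities equal 1, and $p_{ij}=(r_i-c_j)^+$ for some prices $r_i$ and costs $c_j$. Then some design with $O(\epsilon^{-2}n\log^2n)$ arcs satisfies $g(\mathcal A,d)\ge(1-\epsilon)g(\mathcal F,d)$ for all $d\in[0,1]^n$.*

## 3. Worst-Case Performance of Designs with Subquadratically Many Arcs

In this section, we show that nothing like Proposition 1 holds for general margins.

### 3.1. The Lower Bound

**Theorem 1.** *There is an absolute constant $D_0$ with the following property. Let $D\ge D_0$ be an integer, let $D^{-1/2}\le\kappa\le1/10$, and put*
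$$m=\big\lceil(20/\sqrt\kappa)^D\big\rceil,\qquad n=2^Dm,\qquad \eta=e^{-\kappa D/2}.$$
*Then there is a system with $n$ products, $m$ unit-capacity plants and margins in $\{0,1\}$ such that:*

*(a) $R(\mathcal F,U_{n,m})\ge(1-\eta)m$;*

*(b) $R(\mathcal A,U_{n,m})\le\eta m$ for every design with $|\mathcal A|\le n^2/400^D$.*

Two choices of $\kappa$ give the following.

**Corollary 1.** *Consider systems with $m\le n$ unit-capacity plants, margins in $\{0,1\}$ and uncertainty set $U_{n,m}$.*

*(a) For infinitely many $n$, there is such a system with $m=n^{1-o(1)}$ in which full flexibility has worst-case profit $(1-o(1))m$, and every design with at most $n^{2-25/\log\log n}$ arcs has worst-case profit $o(m)$.*

*(b) For every $\delta>0$ there is $c>0$ such that, for infinitely many $n$, there is such a system in which full flexibility has worst-case profit at least $(1-n^{-c})m$, and every design with at most $n^{2-\delta}$ arcs has worst-case profit at most $n^{-c}m$.*

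Theorem 1 survives several changes to the model.

- *Strictly positive margins.* Replace the margins 0 and 1 by 1 and $\rho>1$. Full flexibility earns at least $\rho(1-\eta)m$, and the designs in (b) earn at most $m+(\rho-1)\eta m$. In the worst case they do essentially no better than a design that maximizes sales and ignores margins.
- *Extra capacity.* Multiplying all capacities by $\gamma\ge1$ multiplies profit by at most $\gamma$. No constant factor of extra capacity closes the gap.
- *Balanced systems.* Split each plant into $2^D$ equal plants and rescale. This gives $n$ unit-capacity plants and $n$ products, with demands in $[0,2^D]$ that sum to $n$. Merging the plants again adds no arcs and loses no profit, so (a) and (b) hold with $n$ in place of $m$.
- *Nearly constant demand.* Add $M$ to every demand, and give each product a private plant with capacity $M$ and margin 1. By (2), this adds exactly $Mn$ to the profit of full flexibility and at most $Mn$ to that of any design. The designs in (b) then capture at most a fraction $\eta/(1-\eta)$ of the worst-case *gain* of full flexibility over the private plants. In this variant the gain is a small part of total profit.

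### 3.2. The Construction

Place the products at independent uniform points $v_1,\dots,v_n$ of $B(2)\subset\mathbb R^D$. Put
$$a=(1-\kappa)^D,\qquad b=(2-3\kappa)^D,\qquad L=\lceil D\,3^D/b\rceil .$$
Give each plant $L$ independent uniform *service points* in $B(3)$. Set $p_{ij}=1$ if plant $j$ has a service point within distance 1 of $v_i$, and call $i$ and $j$ *compatible* in that case. Otherwise set $p_{ij}=0$.

Suppose demand falls on the products in a unit ball $B(w,1)$. These products can reach service points in $B(w,2)$. In high dimension, almost all of those points lie near the boundary. An arc reaches them only if it points almost directly away from $w$. Full flexibility has arcs in every direction. A fixed arc, however, has the right position and direction with probability only $n^{-1+o(1)}$ when $w$ is random and $\kappa\to0$. This gives part (b).

For part (a), we must show that no other demand pattern is much worse for full flexibility than a ball. We first prove a stable form of the Brunn–Minkowski inequality. Put $\xi=\kappa^{(D+1)/2}/(4D)$. For measurable $Y\subset\mathbb R^D$, let
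$$Y^\circ=\{v:\ \operatorname{vol}(B(v,1)\setminus Y)\le\xi\}.$$

**Lemma 2.** *If $\operatorname{vol}Y\le b$, then $\operatorname{vol}Y^\circ<a$.*

The tolerance $\xi$ lets us describe the reach of any set of products using few of its members. A union bound then transfers Lemma 2 to the finite system.

**Lemma 3.** *With probability greater than $1/2$, for every set of more than $3am$ products, at least $(1-2e^{-D})m$ plants are compatible with some product in the set.*

The sample size needed in Lemma 3 and the number of directions needed to defeat a ball are both $\kappa^{-D/2}$, up to factors $e^{O(D)}$. This agreement is why the lower bound is nearly quadratic.

## 4. Generating Sparse Designs with a Guaranteed Profit

We now turn to what a sparse design can secure in every system.

### 4.1. The Perfect-Correlation Value

Let $\pi$ be a finitely supported distribution on $U$. For $t\in(0,1)$, let $d^\pi(t)$ be the vector whose $i$th entry is the $t$-quantile of $d_i$ under $\pi$. When $t$ is uniform, $d^\pi(t)$ has the same marginals as $\pi$ and all its entries move together. This comonotone dependence is what we mean by perfect correlation. The vector $d^\pi(t)$ need not belong to $U$.

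**Definition 1.** The *perfect-correlation value* of $U$ is
$$V(U)=\inf_\pi\int_0^1g\big(\mathcal F,d^\pi(t)\big)\,dt .$$

Taking $\pi$ to be a point mass shows that $V(U)\le R(\mathcal F,U)$. We interpret the difference as the worst-case value of risk pooling.

For finite $U$, let $\Lambda_i=\{0\}\cup\{d_i:d\in U\}$ and $\Lambda=\prod_i\Lambda_i$. A *credit schedule* is a family of functions $\varphi_i:\Lambda_i\to\mathbb R_+$ such that
$$\varphi(d):=\sum_i\varphi_i(d_i)\le g(\mathcal F,d)\qquad\text{for all }d\in\Lambda .\tag{3}$$
It credits each product with an amount that depends only on that product's demand, and it never credits more than the firm can earn.

**Lemma 4.** *Let $U$ be finite.*

*(a) For every chain in $\Lambda$, some credit schedule satisfies (3) with equality on that chain.*

*(b) $V(U)=\max_\varphi\min_{d\in U}\varphi(d)$, where the maximum is over credit schedules.*

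### 4.2. The Design and Its Guarantee

We show that a sparse design can nearly honor any credit schedule. Let $P=\max_{i,j}p_{ij}$, and define
$$\psi_i(y)=\max_{e\in\Lambda_i}\{\varphi_i(e)-ey\}.$$
This function is nonnegative, continuous and nonincreasing. For each product and each plant, choose *levels*
$$0=\alpha_{i0}\le\dots\le\alpha_{iK},\qquad 0=\beta_{j0}\le\dots\le\beta_{jK}<\beta_{j,K+1}=\infty .$$
For $s\ge0$, let $\lfloor s\rfloor_i$ be the largest level of product $i$ that is at most $s$. Let $\lceil s\rceil_j$ be the smallest level of plant $j$ that is at least $s$.

> **Algorithm 1** (Input: a credit schedule and levels)
>
> 1. For each product $i$ and each $1\le h\le K$ with $\alpha_{ih}\le\psi_i(0)$, create a source $(i,h)$ with supply $\alpha_{ih}-\alpha_{i,h-1}$. Put $\theta_{ih}=\max\{y\in[0,P]:\psi_i(y)\ge\alpha_{ih}\}$.
> 2. For each plant $j$ and each $1\le l\le K+1$, create a sink $(j,l)$ with capacity $\beta_{jl}-\beta_{j,l-1}$.
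> 3. Join $(i,h)$ to $(j,l)$ if $\beta_{j,l-1}<C_j(p_{ij}-\theta_{ih})$.
> 4. Find a basic feasible flow that ships all the supply.
> 5. Return the arcs $(i,j)$ for which a source of product $i$ ships to a sink of plant $j$.

**Lemma 5.** *The flow in Step 4 exists, and the output $\mathcal A$ has at most $(K+1)(m+n)$ arcs. If $(y,z)$ is feasible for (2) under $\mathcal A$ and $y_i\le P$ for all $i$, then*
$$\sum_i\lfloor\psi_i(y_i)\rfloor_i\le\sum_j\lceil C_jz_j\rceil_j .\tag{4}$$

Geometric levels give part (a) of the next theorem, and equally spaced levels give part (b).

**Theorem 2.** *Consider any margins, any capacities and any compact uncertainty set $U$.*

*(a) Some design with $O\big(\epsilon^{-1}(m+n)\log((m+n)/\epsilon)\big)$ arcs satisfies $R(\mathcal A,U)\ge(1-\epsilon)V(U)$.*

*(b) If $d\le u$ for all $d\in U$, then some design with at most $(\lceil2/\epsilon\rceil+2)(m+n)$ arcs satisfies $R(\mathcal A,U)\ge V(U)-\epsilon\,g(\mathcal F,u)$.*

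*(c) If $U$ is a listed part-wise symmetric set and the data are rational, then $V(U)$ and both designs can be computed in time polynomial in the input size and $1/\epsilon$.*

The arc counts do not depend on the number of distinct margins, or on the ranges of margins, capacities and demands.

## 5. Tightness of the Perfect-Correlation Value

For particular margins, such as those of Proposition 1, sparse designs can earn much more than $V(U)$. We now show that they cannot do so in general.

Take any *base system* with margins $p_{ij}$, capacities $C_j$ and full-flexibility profit function $g_0$. Let $\sim$ be a reflexive, symmetric relation on a set $X$ of $N$ sites. The *replicated system* has a product $(i,v)$ and a plant $(j,v)$ for every base product $i$, base plant $j$ and site $v$. Plant $(j,v')$ has capacity $C_j$. Its margin on product $(i,v)$ is $p_{ij}$ if $v\sim v'$, and zero otherwise.

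Let $d^1\le\dots\le d^N$ be base demand vectors with average $\bar d$. Let $U$ consist of all ways of assigning the values $d^1_i,\dots,d^N_i$ to the $N$ copies of product $i$, separately for each $i$. This is a part-wise symmetric set with one arbitrary profile per category. We measure errors against the per-site scale
$$G=\sum_i d_i^N\max_jp_{ij}+\sum_jC_j\max_ip_{ij}.$$

**Theorem 3.** *For every $\epsilon$ there are $c>0$ and, for infinitely many $N$, a relation $\sim$ on $N$ sites such that the following hold for every base system and all $d^1\le\dots\le d^N$:*

*(a) $R(\mathcal F,U)\ge Ng_0(\bar d)-\epsilon NG$;*

*(b) $V(U)\ge\sum_{s=1}^Ng_0(d^s)$;*

*(c) $R(\mathcal A,U)\le\sum_{s=1}^Ng_0(d^s)+\epsilon NG$ for every design with $|\mathcal A|\le N^{1+c/\log\log N}$.*

Full flexibility thus earns the profit of the average demand, while sparse designs earn only the average of the profits. For example, let the base system have one plant of capacity 4 and two products. The first has margin 2, and its demand is 1 at half of the sites and 4 at the others. The second has margin 1 and demand 2. Per site, the best fixed division of capacity earns 5. The best sparse design earns about 6, because it exercises the margin option. Full flexibility earns about 6.5, because it also pools.

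The proof rests on a relation that links any two large sets of sites, although any sparse part of it is nearly one-dimensional.

**Lemma 6.** *For every $\eta\in(0,1)$ there are $c>0$ and, for infinitely many $N$, a reflexive symmetric relation on $N$ sites and a random ordering of the sites such that:*

*(a) any two sets of at least $\eta N$ sites contain a related pair, one site from each;*

*(b) for each related pair, the probability that their positions differ by more than $\eta N$ is at most $\eta N^{-c/\log\log N}$.*

Say that $U$ has *spread* $\lambda>1$ if $U\subseteq\prod_i[\ell_i,\lambda\ell_i]$ for some $\ell\ge0$. Theorems 2 and 3 determine the exact guarantee of limited flexibility for such sets.

**Corollary 2.** *Fix $\lambda>1$ and $\epsilon$.*

*(a) For every system and every compact $U$ with spread $\lambda$, some design with $O(\lambda(m+n)/\epsilon)$ arcs satisfies*
$$R(\mathcal A,U)\ge\Big(\frac2{1+\sqrt\lambda}-\epsilon\Big)R(\mathcal F,U).$$

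*(b) There are $c>0$ and, for infinitely many $n$, a system with $n$ products, $n$ identical plants, margins in $\{0,1\}$ and a symmetric set $U$ with spread $\lambda$, in which every design with at most $n^{1+c/\log\log n}$ arcs satisfies*
$$R(\mathcal A,U)\le\Big(\frac2{1+\sqrt\lambda}+\epsilon\Big)R(\mathcal F,U).$$

## 6. Concluding Remarks

When margins depend on the plant–product pair, a little flexibility need not be enough. Protecting any constant share of the worst-case profit can take $n^{2-o(1)}$ arcs. A near-linear design can always protect nearly all of the perfect-correlation value, and in general it cannot protect more. A planner who counts on risk pooling should therefore check that the margins have suitable structure, such as price minus cost.

Our lower bounds concern constructed, high-dimensional margin patterns and very large systems. They rule out general guarantees, but they do not describe typical instances. Two questions remain. First, which margin structures beyond price minus cost allow sparse pooling? Second, can the bound $n^{1+c/\log\log n}$ in Corollary 2 be raised to $n^{1+\Omega(1)}$? Our nearly quadratic bound on total profit uses a peak-to-mean ratio that grows with $n$, and we do not know whether that is necessary.

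## Appendix A: Proofs

**Proof of Lemma 1.** Let $(y,z)$ and $(y',z')$ be optimal for (2) at $d$ and $d'$. Both $(y\vee y',z\wedge z')$ and $(y\wedge y',z\vee z')$ are feasible. Evaluate the first at $d\wedge d'$ and the second at $d\vee d'$. The capacity terms sum to $C\cdot z+C\cdot z'$. By the rearrangement inequality in each coordinate,
$$(d\wedge d')\cdot(y\vee y')+(d\vee d')\cdot(y\wedge y')\le d\cdot y+d'\cdot y'.$$
This proves (a). If $d\le d'$, the two objective values are at least $g(\mathcal A,d)$ and $g(\mathcal A,d')$, and their sum is at most $g(\mathcal A,d)+g(\mathcal A,d')$. Hence $(y\vee y',z\wedge z')$ is optimal at $d$, which proves (b). $\square$

**Proof of Proposition 1.** Fix $k\le m$. Let each product choose $\Delta=\lceil\epsilon^{-1}\log(3e^2n)\rceil$ plants independently and uniformly among the $k$ cheapest. For $s\le k$ and $q=\lfloor(1-\epsilon)s\rfloor$, the probability that some $s$ products have at most $q$ neighbors is at most
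$$\binom ns\binom kq\Big(\frac qk\Big)^{\Delta s}\le\Big[\frac{en}s\cdot\frac{ek}s\cdot\Big(\frac{(1-\epsilon)s}k\Big)^{\Delta}\Big]^s\le\big[e^2n(1-\epsilon)^\Delta\big]^s\le3^{-s}.$$
So there is a graph $\mathcal A_k$ in which every product set $S$ has at least $(1-\epsilon)\min\{|S|,k\}$ neighbors. Let $\mathcal A$ be the union of the $\mathcal A_k$ over all $k=\lceil(1+\epsilon)^h\rceil\le m$, where $h=0,1,\dots$. It has $O(\epsilon^{-2}n\log^2n)$ arcs.

Fix $d\in[0,1]^n$. For real $t$, let $I_t=\{i:r_i>t\}$, $J_t=\{j:c_j<t\}$ and $f(t)=\min\{\sum_{i\in I_t}d_i,|J_t|\}$. Since $p_{ij}=\int\mathbb 1\{c_j<t<r_i\}\,dt$, we have $g(\mathcal F,d)\le\int f(t)\,dt$.

Let $(y,z)$ be optimal for (2) under $\mathcal A$. At level $t$, mark product $i$ if $r_i-y_i\le t<r_i$, and mark plant $j$ if $c_j<t\le c_j+z_j$. By feasibility, every arc between $I_t$ and $J_t$ has a marked end. If $J_t\ne\emptyset$, one of our values of $k$ satisfies $(1-\epsilon)|J_t|\le k\le|J_t|$. Let $S$ be the set of unmarked products in $I_t$. All its neighbors in $\mathcal A_k$ are marked. So the marked demand plus the marked capacity is at least
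$$\sum_{i\in I_t\setminus S}d_i+(1-\epsilon)\min\{|S|,k\}\ge(1-\epsilon)^2f(t).$$
Integrating over $t$ gives $d\cdot y+\sum_jz_j\ge(1-\epsilon)^2g(\mathcal F,d)$. Replace $\epsilon$ by $\epsilon/2$. $\square$

In the next three proofs, $D$ is larger than an absolute constant. We repeatedly use $\kappa D\ge\sqrt D$ and $e^{-D}\le a\le e^{-\kappa D}$.

**Proof of Lemma 2.** Suppose $\operatorname{vol}Y^\circ\ge a$. Choose $W\subseteq Y^\circ$ of volume $a$ and $Y'\supseteq Y$ of volume $b$. Then
$$\int_W\operatorname{vol}(B(v,1)\setminus Y')\,dv\le a\xi.\tag{5}$$
The left side equals $a-\iint\mathbb 1_W(v)\,\mathbb 1_{B(1)}(v-w)\,\mathbb 1_{Y'}(w)\,dv\,dw$. Riesz's rearrangement inequality (Lieb and Loss 2001, Theorem 3.7) states that such a double integral does not decrease when each set is replaced by the centered ball of the same volume. Hence the left side of (5) is at least
$$\int_{B(1-\kappa)}\operatorname{vol}\big(B(v,1)\setminus B(2-3\kappa)\big)\,dv.\tag{6}$$

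The shell $1-2\kappa\le|v|\le1-\kappa$ has volume at least $a(1-e^{-\kappa D})>a/2$. For $v$ in this shell, the cap
$$\{v+w:\ |w|\le1,\ \langle w,v/|v|\rangle>1-\kappa\}$$
lies outside $B(2-3\kappa)$. Up to a null set, the cap contains a cone of height $\kappa$ and base radius $\sqrt\kappa$. Let $\omega_D$ be the Lebesgue volume of the unit ball, so that $\omega_D\le2\omega_{D-1}$. The cone has normalized volume
$$\frac{\kappa\cdot\kappa^{(D-1)/2}\,\omega_{D-1}}{D\,\omega_D}\ge2\xi .$$
Thus (6) exceeds $a\xi$, contradicting (5). $\square$

**Proof of Lemma 3.** Put $s=3^D/\xi$. Then
$$s\le4D^{5/4}(3/\sqrt\kappa)^D\le(4/\sqrt\kappa)^D\le5^{-D}m\le am .$$
For a set $I$ of at most $s$ product indices, let $Y_I=\bigcup_{i\in I}B(v_i,1)\subseteq B(3)$. Call $I$ *bad* if either

1. $\operatorname{vol}Y_I>b$, and more than $2e^{-D}m$ plants have no service point in $Y_I$; or
2. $\operatorname{vol}Y_I\le b$, and more than $2am$ products $i\notin I$ have $v_i\in Y_I^\circ$.

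Condition on $(v_i)_{i\in I}$. If $\operatorname{vol}Y_I>b$, each plant independently misses $Y_I$ with probability at most $(1-b/3^D)^L\le e^{-D}$. Otherwise, by Lemma 2, each remaining product independently falls in $Y_I^\circ$ with probability at most $a2^{-D}$, and $na2^{-D}=am$. A binomial variable with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. So $I$ is bad with probability at most $\exp(-e^{-D}m/3)$.

There are at most $(n+1)^s\le\exp(D^25^{-D}m)$ sets $I$. Since $5>e$ and $m\ge20^D$, with probability greater than $1/2$ none of them is bad.

Assume this, and let $S$ have more than $3am$ products. Start with $I=\emptyset$. While some $i\in S$ has $v_i\notin Y_I^\circ$, add it to $I$. Each step increases $\operatorname{vol}Y_I$ by more than $\xi$, so the process stops with $|I|\le s$. At that point $v_i\in Y_I^\circ$ for all $i\in S$. If $\operatorname{vol}Y_I\le b$, then $|S|\le s+2am\le3am$, a contradiction. So $\operatorname{vol}Y_I>b$, and all but $2e^{-D}m$ plants have a service point in $Y_I$. Each of these plants is compatible with a product in $I\subseteq S$. $\square$

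**Proof of Theorem 1.** For $w\in B(1)$, let $S_w$ be the set of products located in $B(w,1)$. Let $T_w$ be the set of plants with a service point in $B(w,2-5\kappa)$.

For fixed $w$, the size $|S_w|$ is binomial with mean $n2^{-D}=m$. Hence $\mathbb E(m-|S_w|)^+\le\sqrt m\le am$. Also,
$$\mathbb E|T_w|\le mL\Big(\frac{2-5\kappa}3\Big)^D\le2Dm\Big(\frac{2-5\kappa}{2-3\kappa}\Big)^D\le2Dam .$$
Now let $w$ be uniform in $B(1)$. By Markov's inequality, with probability at least $1/2$ the random system satisfies
$$\mathbb E_w\big[(m-|S_w|)^++|T_w|\big]\le6Dam.\tag{7}$$
Fix a system that satisfies both (7) and the conclusion of Lemma 3.

(a) Let $d\in U_{n,m}$, and let $N(S)$ be the set of plants compatible with some product in $S$. By the max-flow min-cut theorem,
$$g(\mathcal F,d)=\min_S\Big\{\sum_{i\notin S}d_i+|N(S)|\Big\}.$$
If $|S|\le3am$, the first term is at least $(1-3a)m$. Otherwise the second term is at least $(1-2e^{-D})m$. Both quantities are at least $(1-\eta)m$.

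(b) Let $|\mathcal A|\le n^2/400^D=m^2/100^D$, and discard the arcs with zero margin. For each remaining arc $(i,j)$, fix a service point $q$ of plant $j$ with $|q-v_i|\le1$. Call the arc *useful* for $w$ if $i\in S_w$ and $j\notin T_w$. In that case $|v_i-w|\le1$ and $|q-w|>2-5\kappa$. The parallelogram law gives
$$|(2v_i-q)-w|^2=2|v_i-w|^2+2|q-v_i|^2-|q-w|^2\le4-(2-5\kappa)^2\le20\kappa .$$
So a fixed arc is useful only when $w$ lies in a fixed ball of radius $\sqrt{20\kappa}$. Since $m\le2(20/\sqrt\kappa)^D$ and $20\sqrt{20}<90$, this has probability at most
$$(20\kappa)^{D/2}\le2\cdot90^D/m .$$
The expected number of useful arcs is therefore at most $2(0.9)^Dm\le2am$. Together with (7), this shows that some $w$ satisfies
$$(m-|S_w|)^++|T_w|+\#\{\text{useful arcs}\}\le8Dam\le\eta m.\tag{8}$$

Put unit demand on $m$ products, taking as many as possible from $S_w$. This vector lies in $U_{n,m}$. Every unit of profit comes from a demanded product outside $S_w$, a plant in $T_w$, or a useful arc. Each of these carries at most one unit, so (8) bounds the profit. $\square$

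**Proof of Corollary 1.** For (a), take $\kappa=D^{-1/2}$. Then $\eta\to0$ and $\log n=(\frac14+o(1))D\log D$, so $D=(4+o(1))\log n/\log\log n$. The claim follows because $4\log400<25$. For (b), fix $\kappa\le1/10$ with $(40/\sqrt\kappa)^\delta\ge400$, and let $D\to\infty$. Then $400^D\le n^\delta$. Also $\log n=\Theta(D)$, so $\eta\le n^{-c}$ for some $c>0$. $\square$

**Proof of Lemma 4.** Write $g=g(\mathcal F,\cdot)$.

(a) Extend the chain to a maximal chain $0=c^0\le c^1\le\dots\le c^M$ in $\Lambda$. Each step raises one coordinate $i$ to its next value in $\Lambda_i$. Set $\varphi_i(0)=0$, and let $\varphi_i$ increase across that step by $g(c^l)-g(c^{l-1})\ge0$. Then $\varphi(c^l)=g(c^l)$ for every $l$.

For $d\in\Lambda$, write
$$g(d)=\sum_l\big[g(d\wedge c^l)-g(d\wedge c^{l-1})\big].$$
Suppose step $l$ raises coordinate $i$. If $c^l_i>d_i$, the $l$th term is zero, and the step contributes nothing to $\varphi(d)$. If $c^l_i\le d_i$, the vectors $d\wedge c^l$ and $c^{l-1}$ have meet $d\wedge c^{l-1}$ and join $c^l$. By Lemma 1(a), the $l$th term is then at least $g(c^l)-g(c^{l-1})$, which is the step's contribution to $\varphi(d)$. Hence (3) holds.

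(b) For any distribution $\pi$ on $U$ and any credit schedule, separability gives
$$\mathbb E_\pi\varphi(d)=\int_0^1\varphi(d^\pi(t))\,dt\le\int_0^1g(d^\pi(t))\,dt .$$
The vectors $d^\pi(t)$ form a chain in $\Lambda$, so by (a) some schedule attains equality. Thus $V(U)=\min_\pi\max_\varphi\mathbb E_\pi\varphi(d)$. Both variables range over polytopes and the objective is bilinear, so the minimax theorem gives (b). $\square$

**Proof of Lemma 5.** Suppose first that $(y,z)$ is feasible for (2) under $\mathcal F$. Choose $d\in\Lambda$ attaining the maximum in each $\psi_i(y_i)$. By (3) and (2),
$$\sum_i\psi_i(y_i)=\varphi(d)-d\cdot y\le C\cdot z.\tag{9}$$

We use two facts that follow from the definitions. For $y_i\in[0,P]$, the sources $(i,h)$ with $\theta_{ih}\ge y_i$ have total supply $\lfloor\psi_i(y_i)\rfloor_i$. For $s\ge0$, the sinks $(j,l)$ with $\beta_{j,l-1}<s$ have total capacity $\lceil s\rceil_j$.

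Let $Q$ be any set of sources. Put $y_i=\min\{\theta_{ih}:(i,h)\in Q\}$, with $y_i=P$ if $Q$ has no source of product $i$. Put $z_j=\max_i(p_{ij}-y_i)^+$. Then $(y,z)$ is feasible under $\mathcal F$. The supply of $Q$ is at most $\sum_i\psi_i(y_i)$. The sinks adjacent to $Q$ are exactly those with $\beta_{j,l-1}<C_jz_j$, so their capacity is at least $C\cdot z$. By (9), Hall's condition holds, and the flow exists. A basic flow has at most as many positive entries as there are sources and sinks, which gives the bound on $|\mathcal A|$.

Now let $(y,z)$ be feasible under $\mathcal A$, with $y_i\le P$ for all $i$. Suppose a source $(i,h)$ with $\theta_{ih}\ge y_i$ ships to a sink $(j,l)$. Then $(i,j)\in\mathcal A$, and
$$\beta_{j,l-1}<C_j(p_{ij}-\theta_{ih})\le C_j(p_{ij}-y_i)\le C_jz_j .$$
So all the supply counted on the left of (4) goes to sinks counted on the right. $\square$

**Proof of Theorem 2.** Assume first that $U$ is finite. Write $V=V(U)$, and let $\varphi$ be optimal in Lemma 4(b). For every $d\in U$ and $y\ge0$,
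$$\sum_i\psi_i(y_i)\ge\varphi(d)-d\cdot y\ge V-d\cdot y.\tag{10}$$
In any optimal solution of (2), we may replace $y_i$ by $\min\{y_i,P\}$, and we always do so.

(a) We may assume $V>0$. Put $\tau=\epsilon V/(m+n)$. Give every product and plant the levels $0,\tau,(1+\epsilon)\tau,(1+\epsilon)^2\tau,\dots$, stopping at the first level that is at least $V$. Then $K=O(\epsilon^{-1}\log((m+n)/\epsilon))$. Let $\mathcal A$ be the output of Algorithm 1.

Let $d\in U$, and let $(y,z)$ be optimal for (2). If $C\cdot z\ge V$, there is nothing to prove. Otherwise $\lceil C_jz_j\rceil_j\le(1+\epsilon)C_jz_j+\tau$ for every $j$. Also $\lfloor s\rfloor_i\ge\min\{s,V\}/(1+\epsilon)-\tau$ for all $s\ge0$. By (10), $\sum_i\min\{\psi_i(y_i),V\}\ge V-d\cdot y$. So (4) gives
$$\frac{V-d\cdot y}{1+\epsilon}\le(1+\epsilon)\,C\cdot z+\epsilon V .$$
Hence $g(\mathcal A,d)=d\cdot y+C\cdot z\ge(1+\epsilon)^{-2}V-\epsilon V\ge(1-3\epsilon)V$. Replace $\epsilon$ by $\epsilon/3$.

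(b) Let $(\bar y,\bar z)$ be optimal for (2) under $\mathcal F$ at $u$. Let $\mathcal A_0$ be the support of a basic optimal solution of (1) for the same problem, so that $|\mathcal A_0|\le m+n$. Take
$$K=\lceil2/\epsilon\rceil,\qquad\alpha_{ih}=h\,\psi_i(0)/K,\qquad\beta_{jl}=l\,C_j\bar z_j/K\qquad(0\le h,l\le K).$$
Let $\mathcal A$ be the union of $\mathcal A_0$ and the output of Algorithm 1.

Since $g(\mathcal A,u)=g(\mathcal F,u)$, the pair $(\bar y,\bar z)$ is also optimal under $\mathcal A$ at $u$. For $d\in U$, Lemma 1(b) gives an optimal $(y,z)$ at $d$ with $z\le\bar z$. By (4),
$$\sum_i\psi_i(y_i)\le C\cdot z+\frac1K\Big(\sum_i\psi_i(0)+C\cdot\bar z\Big).$$
Here $C\cdot\bar z\le g(\mathcal F,u)$ by (2), and $\sum_i\psi_i(0)\le g(\mathcal F,u)$ by (3) and monotonicity. Combining this with (10) gives $g(\mathcal A,d)\ge V-\epsilon g(\mathcal F,u)$.

For compact $U$, apply the finite case to increasing finite subsets $U_k$ whose union is dense in $U$. By definition, $V(U_k)\ge V(U)$. There are finitely many designs, so one design occurs for infinitely many $k$. By continuity of $g$, it satisfies the claim for $U$.

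(c) The sets $\Lambda_i$ have polynomial size. By Lemma 4(b), $V(U)$ is the value of the linear program
$$\max\{v:\ \varphi\ge0,\quad\varphi(d)\ge v\ \ \forall d\in U,\quad\varphi(d)\le g(\mathcal F,d)\ \ \forall d\in\Lambda\},$$
whose coefficients have polynomial bit length. Minimizing $\varphi$ over $U$ takes one assignment problem per listed profile, so the constraints indexed by $U$ can be separated. For the constraints indexed by $\Lambda$, we minimize $g(\mathcal F,\cdot)-\varphi$. This function is submodular on a product of chains, which is a lattice family, and each evaluation is a linear program. Submodular minimization over a lattice family takes polynomial time, as does linear optimization with a polynomial separation routine (Grötschel et al. 1988). Finally, Algorithm 1 solves one transportation problem of polynomial size. $\square$

**Proof of Lemma 6.** Let $D$ be large and $q=\lceil\sqrt D\rceil$. Divide the cube $[-\frac12,\frac12]^D$ into $N=q^D$ equal subcubes, each of diameter at most 1. The sites are their centers. Put $r=1+1/\eta$, and let $v\sim v'$ if $|v-v'|\le r$.

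(a) Given two sets of at least $\eta N$ sites, let $W$ and $W'$ be the unions of their closed subcubes, and let $\Delta$ be the distance between $W$ and $W'$. The Poincaré inequality for the unit cube states that $\operatorname{Var}f\le\pi^{-2}\,\mathbb E|\nabla f|^2$ for Lipschitz $f$ under the uniform distribution. Apply it to $f=\operatorname{dist}(\cdot,W)$. Since $W$ and $W'$ each have probability at least $\eta$, we get $\eta^2\Delta^2\le\operatorname{Var}f\le1$. So $\Delta\le1/\eta$, and the corresponding centers are within distance $r$.

(b) Let $\sigma$ be uniform in $\{-1,1\}^D$. Order the sites by $f_\sigma(v)=\langle\sigma,v\rangle/\sqrt D$, breaking ties arbitrarily. For a uniform site $v$, the law of $f_\sigma(v)$ does not depend on $\sigma$. By the central limit theorem, it tends to the normal law with variance $1/12$, whose density is below $1.4$. So for large $D$, every closed interval of length $\eta/2$ contains the values of at most $\eta N$ sites.

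If the positions of $v$ and $v'$ differ by more than $\eta N$, it follows that $|f_\sigma(v)-f_\sigma(v')|>\eta/2$. When $v\sim v'$, Hoeffding's inequality bounds the probability of this event by $2e^{-cD}$, where $c=\eta^2/(8r^2)$. Since $D=(2+o(1))\log N/\log\log N$, this is at most $\eta N^{-c/\log\log N}$ for large $D$. $\square$

**Proof of Theorem 3.** Apply Lemma 6 with $\eta=\epsilon/2$.

(a) Let $d\in U$, and let $x$ be an optimal plan for the base system at $\bar d$. For each pair $(i,j)$ with $x_{ij}>0$, reserve $x_{ij}d_{(i,v)}/\bar d_i$ units of the demand of each product $(i,v)$. Also reserve $x_{ij}$ units of the capacity of each plant $(j,v')$. These reservations are jointly feasible, and for the pair $(i,j)$ they total $Nx_{ij}$ on each side.

For each pair, send a maximum flow between its reservations along related sites. No site with unused reserved demand is related to a site with unused reserved capacity. By Lemma 6(a), one of these two sets has fewer than $\eta N$ sites. So the unshipped amount is at most $\eta Nx_{ij}d^N_i/\bar d_i$. Relative to $Ng_0(\bar d)$, the total profit lost is at most
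$$\eta N\sum_{i,j}p_{ij}x_{ij}d_i^N/\bar d_i\le\eta N\sum_id_i^N\max_jp_{ij}\le\eta NG .$$

(b) By Lemma 4(a), the base system has a credit schedule $\varphi$ with $\varphi(d^s)=g_0(d^s)$ for all $s$. Give each product $(i,v)$ the function $\varphi_i$. Since $v\sim v$, each site can operate alone, so this is a credit schedule for the replicated system. Its value on every $d\in U$ is $\sum_sg_0(d^s)$. Now apply Lemma 4(b).

(c) Call an arc of $\mathcal A$ *long* if it joins related sites whose positions differ by more than $\eta N$. By Lemma 6(b), some ordering has at most $\eta N$ long arcs. Fix it, and give the site in position $s$ the demand $d^s$. This vector lies in $U$.

Put $P_j=\max_ip_{ij}$. Choose an optimal dual solution $(y^N,z^N)$ of the base system at $d^N$ with $z^N_j\le P_j$ for all $j$. Applying Lemma 1(b) repeatedly gives optimal solutions $(y^s,z^s)$ at $d^s$ with $z^1\le\dots\le z^N$. Set $z^s_j=P_j$ for $s>N$, and let $h=\lfloor\eta N\rfloor$.

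At the site in position $s$, use the product prices $y^s$ and the plant prices $z^{s+h}$. Then raise to $P_j$ the price of each copy of plant $j$ that meets a long arc. These prices satisfy the constraints in (2) for long arcs and for arcs with zero margin. Any other arc joins a product in position $s$ to a plant in position $s'$ with $s'+h\ge s$. Its constraint holds because $z^{s'+h}\ge z^s$. Therefore
$$R(\mathcal A,U)\le\sum_{s=1}^N\big(d^s\cdot y^s+C\cdot z^{s+h}\big)+\eta NG\le\sum_{s=1}^Ng_0(d^s)+hG+\eta NG .$$
Since $hG+\eta NG\le\epsilon NG$, the proof is complete. $\square$

**Proof of Corollary 2.** (a) Discard any products with $\ell_i=0$. Let $\pi$ be a finitely supported distribution on $U$ with mean $\mu$. By concavity, $g(\mathcal F,\mu)\ge R(\mathcal F,U)$. Take an optimal plan at $\mu$. Under demand $d$, scale its production of product $i$ by $\min\{1,d_i/\mu_i\}$. The scaled plan is feasible, so
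$$\int_0^1g(\mathcal F,d^\pi(t))\,dt\ge g(\mathcal F,\mu)\,\min_i\mathbb E_\pi\min\{1,d_i/\mu_i\}.$$
Put $s=\mu_i/\ell_i\in[1,\lambda]$. The concave function $\min\{1,d_i/\mu_i\}$ lies above its chord over $[\ell_i,\lambda\ell_i]$. Hence
$$\mathbb E_\pi\min\{1,d_i/\mu_i\}\ge\frac{\lambda-s}{(\lambda-1)s}+\frac{s-1}{\lambda-1}=\frac{s+\lambda/s-2}{\lambda-1}\ge\frac2{1+\sqrt\lambda}.$$
Thus $V(U)\ge2R(\mathcal F,U)/(1+\sqrt\lambda)$. Also $g(\mathcal F,\lambda\ell)\le\lambda g(\mathcal F,\ell)\le\lambda R(\mathcal F,U)$. Apply Theorem 2(b) with $u=\lambda\ell$ and accuracy $\epsilon/\lambda$.

(b) Take the base system with one product, one plant, margin 1 and capacity $\sqrt\lambda$. Let $\lfloor N/(1+\sqrt\lambda)\rfloor$ of the demands $d^s$ equal $\lambda$, and let the rest equal 1. As $N\to\infty$,
$$g_0(\bar d)\to\sqrt\lambda,\qquad\frac1N\sum_sg_0(d^s)\to\frac{2\sqrt\lambda}{1+\sqrt\lambda},$$
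while $G=\lambda+\sqrt\lambda$. Apply parts (a) and (c) of Theorem 3 with a sufficiently small accuracy parameter. $\square$
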